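# The Semidefinite Relaxation of the k-Partition Polytope: Exact Shifts and the Cost of Reducing Them

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds on the interference in cellular networks can be computed from the semidefinite relaxation of the minimum $k$-partition problem. Eisenblätter explained their quality by showing that the relaxation satisfies all hypermetric inequalities up to a bounded shift. For the clique inequalities, the shift is less than $\frac12$.

We determine how far these guarantees can be improved. First, we find the exact shift of every hypermetric inequality in the form of a min–max formula, together with an explicit criterion for when Eisenblätter's shift is attained. Second, we show that $\frac12$ is a threshold among all semidefinite relaxations. For every fixed $0\le\sigma<\frac12$, the smallest relaxation that violates no clique inequality by more than $\sigma$ has size $n^{\Theta(\sqrt k)}$, provided the number $n$ of vertices is large in terms of $k$ and $\sigma$. The upper bound is achieved by a relaxation that satisfies all triangle and clique inequalities exactly. Third, for fixed $k$, no relaxation of polynomial size has a worst-case hypermetric shift that is smaller by a positive constant.

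## 1 Introduction

A network operator with $k$ frequencies has to divide the transmitters into $k$ groups, and transmitters in the same group may interfere. Minimizing this interference is a minimum $k$-partition problem. Large instances are solved heuristically, and relaxations are needed to judge the resulting plans.

### 1.1 Guarantees from Semidefinite Programming

Eisenblätter [3] obtained useful lower bounds from the relaxation of Frieze and Jerrum [5] and compared this relaxation with the $k$-partition polytope. His main result concerns a hypermetric inequality whose vertex weights add up to $r$ modulo $k$. The relaxation violates it by at most $r(k-r)/(2k)\le k/8$. In particular, each clique inequality is violated by less than $\frac12$. He found the exact violation for general clique inequalities and for some 2-partition inequalities, including the triangle inequalities.

Two questions remain. What is the true shift for arbitrary weights? And how large must another semidefinite relaxation be in order to do better?

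### 1.2 Related Work

For $k=2$, objectives with coefficients $b_ib_j$ are analyzed by Laurent and Poljak [11]. For $k\ge3$, Bhardwaj, Gogoi, and Narayanan [1] give sufficient conditions for such an objective to have an integral semidefinite optimum. They use truncated weights as a dual certificate, a special case of the modified weights used below. They also observe that their dominance condition does not extend to weights of mixed sign. The effect of adding valid inequalities is studied computationally in [14].

Lee, Raghavendra, and Steurer [12] turn lower bounds on sum-of-squares degree into lower bounds on the size of semidefinite programs. Symmetric quadratic functions of $m$ Boolean variables are studied in [7, 10, 13]. For $(\sum x_i-1)(\sum x_i-2)$, Lee, Prakash, de Wolf, and Yuen [13] prove a degree lower bound $\Omega(\sqrt m)$, and Kurpisz, Potechin, and Wirth [10] prove an upper bound $O(\sqrt m\log m)$. The slack of a clique inequality is half the sum of $k$ such functions, one for each part. The lower bound of [13] does not carry over to this sum, because a certificate may combine the parts.

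### 1.3 Sketch of Results

Theorem 1 answers the first question. The exact bound always follows from one of Eisenblätter's inequalities, taken with different real weights, together with $0\le z\le1$. The theorem also characterizes the weights for which this is a strict improvement. Corollary 1 gives a closed form that covers all 2-partition inequalities.

Theorem 2 answers the second question for the clique inequalities. Their shift can be removed entirely at size $n^{\lceil\sqrt k\rceil+3}$, although there are $\binom n{k+1}$ of them. Conversely, any fixed shift below $\frac12$ requires size $n^{\Omega(\sqrt k)}$ for sufficiently large $n$. The main step is a degree lower bound for counting collisions among $k+1$ pigeons in $k$ holes (Prop. 3). Theorem 3, a short supplement based on [7, 12], shows that for fixed $k$ each shift $r(k-r)/(2k)$ is optimal at polynomial size.

### 1.4 Preliminaries

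Throughout, $k\ge3$. We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $b(S)=\sum_{i\in S}b_i$. The all-ones vector and matrix are $\mathbf 1$ and $J$.

A function on a finite product set has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. It is *$d$-sos* if it is a sum of squares of such functions. The *psd rank* of a matrix $M$ is the least $N$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for positive semidefinite $N\times N$ matrices $A_i,B_j$.

## 2 The Minimum k-Partition Problem

A partition of $[n]$ into possibly empty sets $V_1,\dots,V_k$ is encoded by the vector $z\in\{0,1\}^{\binom n2}$ with $z_{ij}=1$ exactly if $i$ and $j$ lie in the same set. The convex hull of these vectors is the full-dimensional polytope $\mathcal P_{\le k}(K_n)$. The MINIMUM K-PARTITION problem asks for the minimum of a linear function over it.

For $z\in\mathbb R^{\binom n2}$, let $Z$ be the symmetric matrix with unit diagonal and off-diagonal entries $z_{ij}$. For $b\in\mathbb R^n$ with $\eta=\sum_ib_i$, put
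$$h_b(z)=\sum_{i<j}b_ib_jz_{ij},\qquad g_k(b)=\frac{\eta^2-k\sum_ib_i^2}{2k}.$$
Then
$$h_b(z)-g_k(b)=\tfrac12\,b^T(Z-J/k)\,b.\tag{1}$$
For a partition, this equals $\frac12\sum_c(b(V_c)-\eta/k)^2$. If $b$ is integral with $\eta\ge0$ and $r=\eta\bmod k$, we obtain the *hypermetric inequality* [2]
$$h_b(z)\ \ge\ g_k(b)+\frac{r(k-r)}{2k}.\tag{2}$$
The *general clique inequalities* are those with $b\in\{0,1\}^n$. Those with exactly $k+1$ ones are the *clique inequalities*
$$\sum_{\{i,j\}\subseteq Q}z_{ij}\ge1\qquad(|Q|=k+1).\tag{3}$$
The weights $(1,1,-1)$ give the *triangle inequalities* $z_{ij}+z_{jl}-z_{il}\le1$.

## 3 Semidefinite Relaxations of Min k-Partition

The relaxation studied in [3] is
$$\Theta_{k,n}=\{z\mid z\ge0,\ Z\succeq J/k\}\subseteq[0,1]^{\binom n2}.$$
By (1), it satisfies Eisenblätter's shifted inequality
$$h_b(z)\ge g_k(b)\qquad(b\in\mathbb R^n).\tag{4}$$

Call a family of unit vectors *admissible* if all its inner products are at least $-1/(k-1)$. The points of $\Theta_{k,n}$ correspond to admissible families via $\langle v_i,v_j\rangle=(kz_{ij}-1)/(k-1)$. In these terms,
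$$h_b(z)-g_k(b)=\frac{k-1}{2k}\Big\|\sum_ib_iv_i\Big\|^2.\tag{5}$$

**Definition 1.** A *semidefinite relaxation of size $N$* is a set containing $\mathcal P_{\le k}(K_n)$ that is an affine image of an affine section of the cone of positive semidefinite $N\times N$ matrices.

Auxiliary variables are allowed, and no symmetry is assumed. The size of $\Theta_{k,n}$ is $O(n^2)$.

Our stronger relaxation uses the moment construction that Gvozdenović and Laurent [8] apply to graph coloring. For $D\ge2$, let $\Theta^D_{k,n}$ consist of all $z$ for which there is a linear functional $\Lambda$ on the functions $\{0,1\}^n\to\mathbb R$ of degree at most $2D$ with
$$\Lambda(1)=k,\quad\Lambda(x_i)=1,\quad\Lambda(x_ix_j)=z_{ij},\quad\Lambda(p^2)\ge0\ \text{ whenever }\deg p\le D.$$
For a partition, take $\Lambda(p)$ to be the sum of the values of $p$ at the $k$ incidence vectors of the parts. Thus $\Theta^D_{k,n}$ is a semidefinite relaxation of size $\sum_{j\le D}\binom nj\le n^D$.

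**Proposition 1.** *Let $D=\lceil\sqrt k\rceil+3$. Then $\Theta^D_{k,n}$ is contained in $\Theta_{k,n}$ and satisfies all triangle and clique inequalities.*

*Proof.* We have $z_{ij}=\Lambda((x_ix_j)^2)$ and $b^T(Z-J/k)b=\Lambda((b^Tx-\eta/k)^2)$, which gives the inclusion. The function $(x_j-x_i)(x_j-x_l)$ equals its own square, and applying $\Lambda$ gives the triangle inequality.

Let $|Q|=m=k+1$, $w=\sum_{i\in Q}x_i$, and $f=(w-1)(w-2)$. Then $\Lambda(f)$ is twice the slack of (3), so it suffices to show that $f$ is $D$-sos. We use a variant of the Chebyshev construction of [10].

Let $d=\lceil\sqrt k\rceil$, and let $F$ be the Fejér polynomial of degree $d-1$ given by
$$F(m\sin^2\theta)=\frac{\sin^2d\theta}{d^2\sin^2\theta}.$$
Then $F(0)=1$, and on the real interval $[0,m]$ we have $0\le F\le1$ and $wF(w)\le m/d^2\le\frac43$. Since $f\le2$ on $[0,1]$ and $f\le w^2$ on $[1,m]$, it follows that $fF^2\le2$ on $[0,m]$, with equality at $0$.

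Hence $(1-fF^2/2)/w$ is a polynomial of degree $2d-1$ that is nonnegative on $[0,m]$. By the Markov–Lukács theorem, it equals $wA^2+(m-w)B^2$ with $\deg A,\deg B\le d-1$. Therefore
$$f=\tfrac12(fF)^2+w\cdot wf\cdot A^2+(m-w)\cdot wf\cdot B^2.$$
On the cube, $wf=6\sum x_ix_jx_l$, summed over the triples in $Q$. So $w\cdot wf$ and $(m-w)\cdot wf$ are sums of $0/1$-valued functions of degree at most $4$, each equal to its own square. Thus $f$ is $(d+3)$-sos. □

## 4 The Semidefinite Relaxations and $\mathcal P_{\le k}(K_n)$

We first replace the right-hand side of (4) by the best possible value.

**Theorem 1.** *For every $b\in\mathbb R^n$,*
$$\min_{z\in\Theta_{k,n}}h_b(z)=\max_{y\in\mathbb R^n}\Big\{g_k(y)-\sum_{i<j}(y_iy_j-b_ib_j)_+\Big\}.\tag{6}$$
*Suppose that $\eta>0$, and let $\lambda=\eta/k$, $P=\{i\mid b_i>0\}$, and $s=\sum_{b_i<0}|b_i|$. The value (6) equals $g_k(b)$ if and only if*
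$$\sum_{i\in P}b_i(b_i-\lambda)_+\le s(s+\lambda)\tag{7}$$
*and*
$$b(S)\big(\lambda-b(S)\big)+\sum_{i\in P\setminus S}b_i(b_i-\lambda)\le s(s+\lambda)\quad\text{for all }S\subseteq P.\tag{8}$$

Inequality (4) is the choice $y=b$. It is strictly improved whenever (7) or (8) fails. If $\eta=0$, then $Z=J$ attains (4). The case $\eta<0$ reduces to $\eta>0$ by changing the sign of $b$.

**Corollary 1.** *Suppose that the positive entries of $b$ are $t\ge1$ ones and that the negative entries add up to $-s$, where $s\le t$. Then*
$$\min_{z\in\Theta_{k,n}}h_b(z)=g_k(b)+\frac{k-1}{2k}\left(\sqrt{\frac{t(k-t)_+}{k-1}}-s\right)_+^2.$$

This contains Props. 5–8 of [3] and settles the 2-partition inequalities not covered there. Both statements are proved in Sec. 5.

We now allow arbitrary relaxations. Let $N_k(n,\sigma)$ be the least size of a semidefinite relaxation in which no point violates a clique inequality by more than $\sigma$. Eisenblätter's result gives $N_k(n,\frac12)=O(n^2)$ for all $k$.

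**Theorem 2.** *For every $0\le\sigma<\frac12$ there is a constant $c>0$ such that, for all $k\ge3$ and all $n\ge n_0(k,\sigma)$,*
$$n^{c\sqrt k}\ \le\ N_k(n,\sigma)\ \le\ n^{\lceil\sqrt k\rceil+3}.$$
*The upper bound holds for all $n>k$.*

In particular, $\frac12$ cannot be replaced by a smaller constant with relaxations of size $\phi(k)\,n^{o(\sqrt k)}$, whatever the function $\phi$.

**Theorem 3.** *Fix $k\ge3$, $1\le r<k$, and $0\le\sigma<r(k-r)/(2k)$. Semidefinite relaxations that violate each general clique inequality with $\eta\equiv r\pmod k$ by at most $\sigma$ have size $n^{\omega(1)}$ as $n\to\infty$.*

The upper bound in Theorem 2 is Prop. 1. The lower bounds are proved in Sec. 6.

## 5 Proving the Exact Shift

The key fact is that semidefiniteness can be ignored when deciding whether (4) is attained (Prop. 2). We prepare its proof with two constructions. A vertex of weight zero can always be given the vector of another vertex, so we disregard such vertices.

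**Lemma 1.** *Let $P$ and $s$ be defined as in Theorem 1, with $b(P)\ge s$. Suppose that $(v_i)_{i\in P}$ is admissible and that $u=\sum_{i\in P}b_iv_i$ satisfies*
$$\|u\|\le s,\qquad\langle u,v_i\rangle\ge-\frac s{k-1}\quad(i\in P).\tag{9}$$
*Then (4) is attained on $\Theta_{k,n}$.*

*Proof.* For $s=0$, use (5). Otherwise, let $e$ be a unit vector orthogonal to all $v_i$, and put
$$v_i'=\cos\theta\,v_i+\sin\theta\,e,\qquad v'=\frac1s\sum_{i\in P}b_iv_i'.$$
We have $\|v'\|\le1$ at $\theta=0$ and $\|v'\|\ge1$ at $\theta=\pi/2$. Choose $\theta$ in between with $\|v'\|=1$, and give $v'$ to all vertices of negative weight. The resulting family is admissible by (9), and its weighted sum is zero. □

For weights $a_i\in(0,1)$, $i\in L$, and $S\subseteq L$, define
$$d_i=a_i(1-a_i),\qquad\delta(S)=\sum_{i\in L\setminus S}d_i-a(S)\big(1-a(S)\big).$$
Expanding gives
$$\delta(S\cup\{i\})=\delta(S)+2a_i\big(a(S)+a_i-1\big)\qquad(i\notin S).\tag{10}$$

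**Lemma 2.** *If $\delta(S)\ge0$ for all $S\subseteq L$, then there is an entrywise nonnegative matrix $Y\succeq0$ with unit diagonal and $Ya=\mathbf 1$.*

*Proof.* We use induction on $|L|$. The empty case is trivial, and $|L|=1$ contradicts the hypothesis. We may merge several indices into one that carries their total weight, since a solution for the merged weights extends by duplicating rows and columns. Let $a_1\le a_2$ be the two smallest weights.

*Case 1: $a_1+a_2\ge1$.* The conditions $\delta(\{i\})\ge0$ say that $d_i\le\frac12\sum_jd_j$. Divide a circle into arcs of lengths $d_i$, and let $F_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$. Then $F$ is symmetric, with zero diagonal and row sums $d_i$. Put $Y_{ij}=F_{ij}/(a_ia_j)$ for $i\ne j$, so that $Ya=\mathbf1$. For $\xi_i=a_i\zeta_i$,
$$\xi^TY\xi=\sum_{i<j}F_{ij}\Big(\frac{a_i}{1-a_i}\zeta_i^2+2\zeta_i\zeta_j+\frac{a_j}{1-a_j}\zeta_j^2\Big).$$
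Each bracket is nonnegative because $a_i+a_j\ge1$.

*Case 2: $a_1+a_2<1$.* Let $S$ minimize $\delta$ among the subsets of $L\setminus\{1,2\}$, and write $\delta(S)=2a_1a_2\tau$ with $\tau\ge0$. Merging $1$ and $2$ lowers $\delta$ by $2a_1a_2$ on sets avoiding both, and leaves it unchanged on sets containing both. If $\tau\ge1$, the induction hypothesis applies.

So let $\tau<1$, $x=a(S)$, and $T=L\setminus S$. Then
$$x(1-x)=\sum_{i\in T}d_i-2a_1a_2\tau>(a_1+a_2)(1-a_1-a_2)>0.\tag{11}$$
Thus $S\neq\emptyset$ and $a_2\le x<1$. Let $A$ be the identity matrix on $T$, modified by $A_{12}=A_{21}=\tau$, and put $\gamma=(\mathbf1-Aa_T)/x$. Clearly $\gamma\ge0$. By (10) we also have $\gamma\le\mathbf1$. For $i\in\{1,2\}$ this uses $\delta(S\cup\{i\})\ge0$, and for the other indices it uses the minimality of $S$.

Merge $S$ and take
$$Y=\begin{bmatrix}A&\gamma\\\gamma^T&1\end{bmatrix}.$$
The equation in (11) gives $\gamma^Ta_T=1-x$, so $Y$ maps the merged weight vector to $\mathbf1$. It also gives
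$$\gamma^TA^{-1}(\mathbf1-\gamma)=(1-x)\big(1-\gamma^TA^{-1}\gamma\big).$$
By the Schur complement criterion, it remains to show that the left-hand side is nonnegative. An index $i\neq1,2$ contributes $\gamma_i(1-\gamma_i)\ge0$. The indices $1,2$ together contribute
$$\frac{(1-\tau)\big(\gamma_1(1-\gamma_2)+\gamma_2(1-\gamma_1)\big)-(\gamma_1-\gamma_2)^2}{1-\tau^2}.$$
This is nonnegative, because $\gamma_1(1-\gamma_2)+\gamma_2(1-\gamma_1)\ge|\gamma_1-\gamma_2|$ and $|\gamma_1-\gamma_2|=(1-\tau)(a_2-a_1)/x\le1-\tau$. □

**Proposition 2.** *For $b\in\mathbb R^n$, the following are equivalent:*

1. *some $z\in\Theta_{k,n}$ satisfies $(Z-J/k)b=0$, that is, attains (4);*
2. *some $z\in[0,1]^{\binom n2}$ satisfies $(Z-J/k)b=0$.*

*If $\eta>0$, both are equivalent to the conjunction of (7) and (8).*

*Proof.* The first statement implies the second, and for $\eta=0$ both hold with $Z=J$. By rescaling $b$, we may therefore assume $\eta=k$, so that $\lambda=1$ and $b(P)=k+s$.

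*The second statement implies (7) and (8).* Let $P^-$ be the set of vertices of negative weight, and put $F(A,B)=\sum_{i\in A,j\in B}|b_ib_j|Z_{ij}$. From $Zb=\mathbf1$ we get
$$F(A,P)-F(A,P^-)=\sum_{i\in A}|b_i|.$$
The choice $A=P^-$ yields $F(P,P^-)\le s(s+1)$. Hence
$$0\le F(A,P)-b(A)\le s(s+1)\qquad(A\subseteq P).$$
Taking $A=\{i\mid b_i>1\}$ gives (7). Now let $T=P\setminus S$. The left inequality for $A=S$ gives $F(S,T)\ge b(S)-b(S)^2$. The right inequality for $A=T$, together with $F(T,T)\ge\sum_{i\in T}b_i^2$, then gives (8).

*Conditions (7) and (8) imply the first statement.* Let $a=b_P$. By Lemma 1, we need a nonnegative matrix $Y\succeq J/k$ on $P$ with unit diagonal whose admissible family satisfies (9). Since that family has Gram matrix $(kY-J)/(k-1)$, condition (9) is equivalent to
$$a^T(Ya-\mathbf1)\le s(s+1),\qquad Ya\ge\mathbf1.\tag{12}$$
We also use the following consequence of the Cauchy–Schwarz inequality:
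$$Y\succeq0,\quad Ya'=\mathbf1\quad\Longrightarrow\quad Y\succeq J/a'(P).\tag{13}$$
Let $\kappa=\sum_{i\in P}\min(a_i,1)$ and $L=\{i\in P\mid a_i<1\}$.

*Case 1: $\kappa\ge k$.* The numbers $a_i'=\frac k\kappa\min(a_i,1)$ lie in $(0,1]$ and add up to $k$. By Horn's theorem [9], any such vector is the diagonal of a real orthogonal projection $\Pi$. The matrix $Y_{ij}=\Pi_{ij}^2/(a_i'a_j')$ is positive semidefinite by the Schur product theorem, and $Ya'=\mathbf1$. Hence $Y\succeq J/k$ and $\sum a_i'v_i=0$. So $u=\sum(a_i-a_i')v_i$, with nonnegative coefficients that add up to $s$. This proves (9).

*Case 2: $\kappa<k$, and $\delta\ge0$ on all subsets of $L$.* Let $Y$ be the direct sum of the identity on $P\setminus L$ and the matrix from Lemma 2. By (13) with $a_i'=\min(a_i,1)$, we have $Y\succeq J/\kappa\succeq J/k$. Condition (12) follows from (7).

*Case 3: $\kappa<k$, and $\min\delta<0$.* Let $S\subseteq L$ minimize $\delta$, and put $x=a(S)$ and $T=P\setminus S$. Then $0<x<1$ and $T\ne\emptyset$. By (10), $a_i\ge1-x$ for all $i\in T$. Since $\sum_{i\in T}a_i(1-a_i)_+<x(1-x)$, there is $\gamma\in\mathbb R^T$ with
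$$x\gamma_i\ge(1-a_i)_+,\qquad\sum_{i\in T}a_i\gamma_i=1-x.$$
It follows that $\sum\gamma_i\le1$. Consequently $\kappa=x+|T|-\sum_{i\in T}(1-a_i)_+\ge|T|$, and so $|T|\le k-1$.

Put the vertices of $T$ into distinct parts. Add all of $S$ to the part of $i$ with probability $\gamma_i$, and make $S$ a separate part with the remaining probability. At most $k$ parts are used, so the expected partition matrix satisfies $Y\succeq J/k$. We have $(Ya)_i=1$ on $S$ and $(Ya)_i=a_i+x\gamma_i\ge1$ on $T$. Finally,
$$a^T(Ya-\mathbf1)=x(1-x)+\sum_{i\in T}a_i(a_i-1),$$
and (8) gives (12). □

*Proof (of Theorem 1).* Only (6) remains. We may assume that no $b_i$ is zero. By (1), the expression in braces equals
$$G(y)=\min_{z\in[0,1]^{\binom n2}}\Big\{h_b(z)-\tfrac12y^T(Z-J/k)y\Big\}.\tag{14}$$
This proves "$\ge$" in (6). Say that $z$ *fits* $y$ if it attains the minimum in (14). This means that $z_{ij}=1$ where $y_iy_j>b_ib_j$, and $z_{ij}=0$ where $y_iy_j<b_ib_j$. It suffices to find $y$ and a fitting $z\in\Theta_{k,n}$ with $(Z-J/k)y=0$.

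Let $K$ be the closed orthant containing $b$. For $y\in K$, put $p=\sum(y_i)_+$ and $q=\sum(-y_i)_+$. Keeping only the pairs of equal sign in the sum in (6) shows that
$$2G(y)\le(p-q)^2/k-p^2-q^2+\text{const}.$$
Hence $G$ attains its maximum over $K$ at some point $y$.

Suppose that $y=0$. The unique fitting $z$ has $z_{ij}=1$ if $b_ib_j<0$ and $z_{ij}=0$ otherwise, and it also fits all points near $0$. By maximality, the quadratic form of $Z-J/k$ is nonnegative on $K$. Multiply its rows and columns by the signs of the $b_i$. The resulting matrix $M$ has nonpositive off-diagonal entries, so $\xi^TM\xi\ge|\xi|^TM|\xi|\ge0$ for all $\xi$. Thus $z\in\Theta_{k,n}$, as required.

Suppose that $y\ne0$. If $y_i=0$ and $b_i>0$, the derivative of $G$ with respect to $y_i$ is $(p-q)/k+q>0$, contradicting maximality. The case $b_i<0$ is symmetric. So $y$ lies in the interior of $K$.

The polytope $\{(Z-J/k)y\mid z\text{ fits }y\}$ contains $0$, since otherwise a separating direction would increase (14). Fix a fitting $z$ with $(Z-J/k)y=0$. Proposition 2, applied to $y$, gives $z'\in\Theta_{k,n}$ with $(Z'-J/k)y=0$. With $\tau_i=\log(y_i/b_i)$,
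$$0=\sum_i\tau_iy_i\big((Z-Z')y\big)_i=\sum_{i<j}(\tau_i+\tau_j)\,y_iy_j\,(z_{ij}-z'_{ij}).$$
The factor $(\tau_i+\tau_j)y_iy_j$ has the sign of $y_iy_j-b_ib_j$. Since $z$ fits $y$, every summand is nonnegative, and hence zero. So $z'$ fits $y$ as well. □

*Proof (of Corollary 1).* Let $\mu$ be the square root in the statement. Any $t$ admissible vectors have a sum of norm at least $\mu$. The lower bound follows from (5) and the triangle inequality.

For the upper bound, take $t$ unit vectors with pairwise inner products $-1/(\max(k,t)-1)$. Their sum $u$ has norm $\mu$ and a nonnegative inner product with each of them. If $\mu\le s$, apply Lemma 1. Otherwise give $u/\mu$ to all vertices of negative weight. □

## 6 Proving the Size Bounds Using Sums of Squares

For a coloring $x$, let $\operatorname{coll}(x)$ be the number of pairs of vertices with equal color.

**Proposition 3.** *For every $\beta>\frac12$ there is $c>0$ such that the following holds for all $k\ge3$. If $\operatorname{coll}-\beta$ is $d$-sos on $[k]^{k+1}$, then $d\ge c\sqrt k$.*

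We confine the collisions to a bounded number of colors and vary the number of vertices that use these colors. A certificate of degree $o(\sqrt k)$ reacts slowly to this change. In the limit, it consists only of squares of degree one and nonnegative functions of pairs, and these are too weak. As in the Boolean lower bounds of [13], the square root comes from a Markov-type inequality.

**Lemma 3.** *Fix $C>0$ and an integer $s_0\ge1$. Consider a sequence of polynomials $p$ of degree at most $D$ and integers $m\to\infty$ with $D^2/m\to0$. Suppose that $|p(s)|\le C\sqrt s$ for all integers $s_0\le s\le m$. Then $p(s)-p(s_0)\to0$ for every fixed integer $s>s_0$.*

*Proof.* The polynomial $q(s)=(p(s)-p(s_0))/(s-s_0)$ satisfies $|q(s)|\le C'/\sqrt s$ at the integers of $I=[s_0+1,m]$, where $C'=2C(s_0+1)$. Let $M=\max_I|q'|$. Then $\max_I|q|\le C'+M$, and Markov's inequality for polynomials gives
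$$M\le\frac{2D^2}{m-s_0-1}\,(C'+M).$$
Hence $M\to0$. So $\limsup|q(s)|\le C'/\sqrt{s'}$ for all fixed integers $s,s'>s_0$. Let $s'\to\infty$. □

*Proof (of Prop. 3).* Fix an integer $t\ge2$ with $(t+1)/(2t)<\beta$, and write $m=k+1$. If the claim fails, there is a sequence of vector-valued functions $\psi$ on $[k]^m$ of degree at most $d$ with
$$\|\psi\|^2=\operatorname{coll}-\beta,\qquad d^2/k\to0.$$
Since $\operatorname{coll}$ is not constant, $d\ge1$, and so $k\to\infty$.

*Step 1: Confining the collisions.* Let $t+1\le s\le m$. Choose a uniformly random permutation $\pi$ of $[m]$ and, independently, a uniformly random sequence $\rho_{s+1},\dots,\rho_m$ of distinct colors from $[k]\setminus[t]$. This is possible because $m-s\le k-t$. For $u\in[t]^s$, let $x^u$ give vertex $\pi(i)$ the color $u_i$ if $i\le s$, and the color $\rho_i$ otherwise.

Regard the random vector $\psi^s(u)=\psi(x^u)$ as an element of the Euclidean space with inner product $\mathbb E_{\pi,\rho}\langle\cdot,\cdot\rangle$. Then
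$$\|\psi^s(u)\|^2=\operatorname{coll}(u)-\beta\le s^2.\tag{15}$$
Take the Hoeffding decomposition with respect to the uniform measure on $[t]^s$:
$$\psi^s(u)=\sum_{A\subseteq[s]}\psi^s_A(u_A),\qquad\psi^s_A(u_A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E[\psi^s\mid u_B].$$
Each component has mean zero in each of its variables, and $\sum_A\mathbb E\|\psi_A^s\|^2=\mathbb E\|\psi^s\|^2$. Because $\pi$ is uniform, all inner products between values of components are invariant under relabeling $[s]$. Hence, for every $a\in[t]^A$,
$$\|\psi_A^s(a)\|^2\le t^{|A|}s^2\Big/\binom s{|A|}=O(s^{2-|A|}),\tag{16}$$
where the constant depends only on $t$ and $|A|$.

*Step 2: Dependence on $s$.* Fix $s_0\ge t+1$, sets $A,B\subseteq[s_0]$, and assignments $a,a'$ on them. We claim that $\langle\psi_A^s(a),\psi_B^s(a')\rangle$ agrees, for $s_0\le s\le m$, with a polynomial in $s$ of degree at most $2d$.

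This inner product is a linear combination, with coefficients independent of $s$, of terms $\mathbb E\langle\psi(x^u),\psi(x^{u'})\rangle$. Here $u,u'$ are fixed on $[s_0]$ and are independent and uniform elsewhere, while $\pi$ and $\rho$ are shared. Since $\psi$ has degree at most $d$, each term is a fixed linear combination of probabilities of events that prescribe the pair $(x^u_v,x^{u'}_v)$ at no more than $2d$ vertices $v$.

Condition on $\pi(1),\dots,\pi(s_0)$. Unless such an event is impossible for all $s$, it prescribes pairs in $[t]^2$ at $i$ of the remaining vertices and distinct colors outside $[t]$ at $j$ others, with $i+j\le2d$. In terms of falling factorials, its probability is
$$\frac{(s-s_0)_i\,(m-s)_j}{(m-s_0)_{i+j}\;t^{2i}\,(k-t)_j}.$$
This proves the claim.

*Step 3: Passing to the limit.* By (15) and a diagonal argument, we may assume that the Gram matrix of $(\psi^s(u))_{u\in[t]^s}$ converges for every fixed $s\ge t+1$. Let $\varphi^s$ be a vector-valued function with the limiting Gram matrix. It inherits (15), (16), and the invariance under relabeling.

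If $|A|+|B|\ge3$, the polynomial in Step 2 is $O(\sqrt s)$ at the integers $s_0\le s\le m$, by (16). Lemma 3 gives:
$$\langle\varphi^s_A(a),\varphi^s_B(a')\rangle\ \text{ is independent of }s\text{ whenever }|A|+|B|\ge3.\tag{17}$$
Take $A=B$ with $|A|\ge3$ and let $s\to\infty$ in (16). This shows that $\varphi^s_A=0$. So every $\varphi^s$ has degree at most two.

*Step 4: Orthogonality.* We show that the values of $\varphi^s_{ij}$ are orthogonal to those of $\varphi^s_B$ whenever $|B|\le2$ and $B\not\subseteq\{i,j\}$. Let $\gamma$ be such an inner product. By (17) and relabeling, we can compute it for $s=3\ell$ with $\ell$ arbitrarily large.

Split $[s]$ into sets $I,I',I''$ of size $\ell$. For colors $a,a'\in[t]$, put
$$W=\sum_{i\in I,\,j\in I'}\varphi^s_{ij}(a,a').$$
Since $\varphi^s$ has degree at most two,
$$W=\mathbb E[\varphi^s\mid u_I\equiv a,\,u_{I'}\equiv a']-\mathbb E[\varphi^s\mid u_I\equiv a]-\mathbb E[\varphi^s\mid u_{I'}\equiv a']+\mathbb E\varphi^s.$$
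Thus $\|W\|\le4s$ by (15).

If $B$ is disjoint from $\{i,j\}$, place $B$ inside $I''$. The inner product of $W$ with the relevant value of $\varphi_B^s$ is $\ell^2\gamma$. It is $O(s^{3/2})$ by (16), so $\gamma=0$.

Otherwise we may assume $B=\{i,l\}$. Form the analogous sum $W'$ over $I\times I''$, with the colors assigned to $B$. Disjoint pairs contribute nothing to $\langle W,W'\rangle$, by the preceding case. So $\ell^3|\gamma|=|\langle W,W'\rangle|\le16s^2$, and again $\gamma=0$.

*Step 5: The contradiction.* Take $s=t+1$, and let $H_{ij}$ be the span of the values of $\varphi^s_{ij}$. By Step 4, these spaces are mutually orthogonal, and the projection of $\varphi^s(u)$ onto $H_{ij}$ depends only on $u_i$ and $u_j$. The projection onto their common orthogonal complement has degree at most one. Hence, on $[t]^{t+1}$,
$$\operatorname{coll}(u)-\beta=\Big\|w_0+\sum_iw_i(u_i)\Big\|^2+\sum_{i<j}q_{ij}(u_i,u_j),\tag{18}$$
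with $q_{ij}\ge0$ and $\sum_aw_i(a)=0$.

Give each pair $(u_i,u_j)$ the distribution in which $(a,a')$ has probability $1/t^3$ if $a=a'$, and $(t+1)/t^3$ otherwise. All marginals are uniform. By uniqueness of the Hoeffding decomposition, these distributions define a linear functional on the functions of degree at most two.

The functional is nonnegative on each $q_{ij}$. On the squared norm in (18), its value is
$$\|w_0\|^2+\frac1t\sum_{a,i}\|w_i(a)\|^2-\frac2{t^2}\sum_a\sum_{i<j}\langle w_i(a),w_j(a)\rangle
=\|w_0\|^2+\frac1{t^2}\sum_a\sum_{i<j}\|w_i(a)-w_j(a)\|^2,$$
which is nonnegative too. On the left-hand side of (18), its value is $\binom{t+1}2t^{-2}-\beta<0$. This is a contradiction. □

To pass from degree to size, we use the following result.

**Lemma 4 ([12, Theorem 1.8]).** *Suppose that $f\colon\{0,1\}^M\to\mathbb R_+$ is not $D$-sos. There is $C>0$ such that, for all $\nu\ge2M$, the matrix $(f(\xi_U))$, indexed by the $M$-subsets $U\subseteq[\nu]$ and by $\xi\in\{0,1\}^\nu$, has psd rank at least $C(\nu/\log\nu)^{D/2}$.*

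Encoding colors directly by bits would lose a factor $\log k$ in the exponent. A linear code avoids this loss.

**Lemma 5.** *Fix $k$, $m$, $d\ge1$, and $\beta$ such that $f=\operatorname{coll}-\beta$ is nonnegative but not $d$-sos on $[k]^m$. For all sufficiently large $n$, every semidefinite relaxation satisfying $\sum_{\{i,j\}\subseteq Q}z_{ij}\ge\beta$ for all $m$-sets $Q$ has size at least $n^{d/21}$.*

*Proof.* Let the relaxation have size $N$. We first apply the standard factorization argument [4, 6]. After passing to a face of the cone, we may assume that the affine section contains a positive definite matrix. By semidefinite duality, each affine function that is nonnegative on the section has the form $X\mapsto\operatorname{tr}(AX)+\alpha$ there, with $A\succeq0$ and $\alpha\ge0$. So the matrix $(f(x_Q))$, indexed by the $m$-sets $Q$ and by $x\in[k]^n$, has psd rank at most $N+1$.

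Let $\ell=\lceil\log_2k\rceil$. Choose an $\ell\times10\ell$ matrix $\Gamma$ over $\mathbb F_2$ such that every nontrivial combination of rows has weight greater than $2\ell$. By Hoeffding's inequality, a random matrix fails with probability at most $2^\ell e^{-1.8\ell}<1$. Let $\mathcal C$ be the row space of $\Gamma$, fix a surjection $\chi\colon\mathbb F_2^\ell\to[k]$, and define on $10\ell m$ bits
$$f'(\xi_1,\dots,\xi_m)=f\big(\chi(\Gamma\xi_1),\dots,\chi(\Gamma\xi_m)\big).$$

We claim that $f'$ is not $\ell d$-sos. Suppose that $f'=\sum p^2$ with $\deg p\le\ell d$. Write each $p$ as $\sum_\alpha p_\alpha$, grouping its Fourier characters by the cosets $\alpha$ of $\mathcal C^m$. Averaging over translations by $(\ker\Gamma)^m$ preserves $f'$ and removes the cross terms, so $f'=\sum_{p,\alpha}p_\alpha^2$.

Multiply each nonzero $p_\alpha$ by one of its own characters. Its square is unchanged, its degree is now at most $2\ell d$, and all its characters lie in $\mathcal C^m$. By the choice of $\Gamma$, each character then involves at most $d$ of the blocks $\xi_i$. Choosing one encoding for each color shows that $f$ is $d$-sos. This contradiction proves the claim.

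Let $\nu=\lfloor n^{1/(10\ell)}\rfloor$, and identify the $10\ell$-subsets of $[\nu]$ with distinct vertices of $K_n$. A string $\xi\in\{0,1\}^\nu$ gives the vertex $U$ the color $\chi(\Gamma\xi_U)$, and all unused vertices get color $1$. A subset of $[\nu]$ of size $10\ell m$ splits into $m$ consecutive blocks, which form an $m$-set of vertices. So the matrix of Lemma 4 for $f'$ arises from $(f(x_Q))$ by selecting rows and columns. Hence
$$N+1\ge C(\nu/\log\nu)^{\ell d/2}=n^{d/20-o(1)}.\qquad□$$

*Proof (of Theorem 2).* Put $\beta=1-\sigma\in(\frac12,1]$, and let $c'$ be the constant of Prop. 3. If $c'\sqrt k\ge2$, apply Lemma 5 with $m=k+1$ and $d=\lceil c'\sqrt k\rceil-1\ge c'\sqrt k/2$. For the remaining values of $k$, full dimensionality of the polytope gives $N_k(n,\sigma)\ge n-1$. So $c=c'/42$ works in both cases. □

*Proof (of Theorem 3).* Grigoriev's knapsack bound [7], see also [13, Appendix C], implies the following. If $d\ge1$ and $d<\theta<p-d$, then $(\sum_j\xi_j-\theta)^2-\varepsilon$ is not $d$-sos on $\{0,1\}^p$ for any $\varepsilon>0$.

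Let $m\equiv r\pmod k$ and $\varepsilon=r(k-r)/(2k)-\sigma>0$. The slack of the general clique inequality on $m$ vertices, relaxed by $\sigma$, is the nonnegative function
$$f=\frac12\sum_{c=1}^k\Big(|V_c|-\frac mk\Big)^2-\varepsilon.$$
It has the form $\operatorname{coll}-\beta$. Form $p=\lfloor m/(k-1)\rfloor$ disjoint groups of $k-1$ vertices. Given $\xi\in\{0,1\}^p$, color group $j$ with $1,\dots,k-1$ if $\xi_j=1$, and give all other vertices color $k$. This substitution does not increase degrees, and it turns $f$ into
$$\binom k2\Big(\sum_j\xi_j-\frac mk\Big)^2-\varepsilon.$$
Both $m/k$ and $p-m/k$ tend to infinity with $m$. So for every $d$ there is an $m$ for which $f$ is not $d$-sos. Lemma 5 completes the proof. □

## 7 Conclusion

Theorem 1 gives the exact position of every hypermetric inequality relative to $\Theta_{k,n}$. Theorems 2 and 3 show that the worst-case guarantees of this relaxation are expensive to improve. For large $n$, every fixed clique violation below $\frac12$, including zero, costs size $n^{\Theta(\sqrt k)}$.

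The lower bounds are asymptotic. Our proof gives no explicit value for $c$ or $n_0$, so it does not exclude useful strengthenings for instances of practical size. Two questions seem natural. What is the exact exponent of $N_k(n,\sigma)$ as a function of $k$ and $\sigma$? And does the lower bound of Theorem 2 already hold when $n$ is polynomial in $k$?
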